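# FSR Control with Unknown Class Proportions: The Sharp Cost of $K$ Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal rule in selective classification thresholds the largest posterior class probability, so it depends on the class proportions of the test population. This article asks what happens to its false selection rate (FSR) when these proportions are learned from the unlabeled test data. Plugging in the maximum likelihood estimate can drive the FSR to one. We prove that averaging over a uniform prior keeps it below $C_K\alpha$ for every sample size, all class proportions and all class-conditional distributions, where $C_K$ depends only on the number $K$ of classes. The best constant is $(1/4+o(1))K^2$, and no log-concave prior improves its leading term. Conversely, up to a polynomial factor in the level, no valid rule makes more definitive decisions.

## 1. Introduction

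A classifier is rarely used on the population it was trained on. In medical screening, for instance, a disease may look the same in two hospitals while its prevalence differs greatly. Selective classification protects against errors by returning an indecision on difficult samples. Its usual criterion is the FSR, the expected fraction of errors among the definitive decisions (Rava et al., 2021).

Zhao and Su (2023) showed that thresholding the largest posterior probability is optimal under a global marginal FSR constraint, for any number of classes. For two classes whose test and calibration proportions differ, they proposed a procedure based on Storey's estimator and stated a bound $\mathrm{FSR}\le C\alpha$. Their $C$ depends on both proportions and can be arbitrarily large, and their procedure keeps the original ranking, which need not remain optimal.

These two results suggest a question. *If the optimal rule itself learns the test proportions, does it satisfy $\mathrm{FSR}\le C\alpha$ with $C$ free of those proportions, and how must $C$ grow with the number of classes?*

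The rule we study has familiar ingredients. Selection by a running mean of posterior error probabilities appears in Müller et al. (2004) and Sun and Cai (2007). Scott and Berger (2006) put a prior on the null proportion in multiple testing. Saerens et al. (2002) adjust a classifier to new proportions by maximum likelihood.

The closest frequentist guarantees that we know of depend on the model. Castillo and Roquain (2020) and Abraham et al. (2022) analyze empirical Bayes testing in sparse Gaussian sequences. Marandon et al. (2022) treat plug-in selection in mixtures with several components, with remainders that depend on regularity constants and on the accuracy of the estimator. Our error bound has no remainder and does not require the proportions to be identifiable.

A different approach uses class-conditional conformal p-values, which give exact control under label shift (Gazin et al., 2025; see also Choi, 2026). Those results concern other procedures and do not bound the error of the posterior rule.

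Section 2 introduces the notation. Section 3 describes the oracle procedure and two unsuccessful substitutes. Section 4 gives the data-driven procedure, its sharp constant and its power. Section 5 evaluates the bounds, and Section 6 concludes. Further consequences and the proofs are in the appendix.

## 2. Problem Formulation

There are $K\ge2$ classes, with arbitrary densities $f_1,\dots,f_K$ relative to a common measure. Let $\Delta$ be the probability simplex in $\mathbb R^K$. For $u\in\Delta$, put
$$f_u=\sum_k u_kf_k,\qquad S_u^k(x)=\frac{u_kf_k(x)}{f_u(x)}.$$

**Assumption 1.** The test pairs $(X_j,Y_j)$, $1\le j\le m$, are i.i.d. We have $\mathbb P(Y_j=k)=\pi_k$ for an unknown $\pi\in\Delta$, and $X_j$ has density $f_k$ given $Y_j=k$. The available score is $S_{\pi^{cal}}$, where $\pi^{cal}$ is known and has positive entries.

This is the oracle situation of Zhao and Su, except that the score is correct for the labeled population and not for the test population. Our procedure uses $f_k(x)$ only up to a factor depending on $x$, so it can be computed from $S^k_{\pi^{cal}}(x)/\pi^{cal}_k$. Taking $X_j$ to be the score vector shows that it is enough for the score to equal the class probabilities given that vector.

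A rule $\delta\in\{0,1,\dots,K\}^m$ is a possibly randomized function of $X_1,\dots,X_m$, with $0$ denoting indecision. Let $R$ be its number of definitive decisions, and define
$$\mathrm{FSP}(\delta)=\frac{\#\{j:\delta_j\notin\{0,Y_j\}\}}{R\vee1},\qquad \mathrm{FSR}_\pi(\delta)=\mathbb E_\pi\,\mathrm{FSP}(\delta).$$
The expected number of correct decisions is denoted by ETS. For a matrix $P=(P_j^k)$ of class probabilities, define
$$Q(\delta;P)=\frac1{R\vee1}\sum_{j:\delta_j\ne0}\ \sum_{k\ne\delta_j}P_j^k .$$
Writing $S_\pi$ for the matrix $(S_\pi^k(X_j))$, we have
$$\mathbb E_\pi\{\mathrm{FSP}(\delta)\mid X_1,\dots,X_m,\delta\}=Q(\delta;S_\pi).\tag{1}$$

Our contributions are as follows.

- We bound the FSR of the uniform-prior rule in finite samples, with a constant depending only on $K$.
- We show that the best constant is asymptotic to $K^2/4$, and that every log-concave prior pays at least $(K-1)^2/4$.
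- We compare its selections with those of every valid rule in finite samples, and with the oracle as $m\to\infty$.

## 3. Oracle procedure and the effect of unknown class proportions

Given $P$, let $e_j=1-\max_kP_j^k$ and sort these errors increasingly. Take the largest $R\ge0$ with $e_{(1)}+\dots+e_{(R)}\le\alpha R$. Assign the corresponding $R$ samples to their most probable classes, breaking ties by index, and return indecision on the rest. We call this rule $\mathrm{Sel}(P,\alpha)$. It maximizes $R$ subject to $Q(\delta;P)\le\alpha$.

By (1), $\mathrm{Sel}(S_\pi,\alpha)$ has FSR at most $\alpha$. It is the running-mean form of the oracle rule. The two obvious substitutes for $\pi$ both fail, already for $K=2$, $X_j\in\{0,1\}$, $\pi=(1,0)$ and $\alpha<1/2$.

*Keeping the old proportions.* Let $\pi^{cal}=(1/2,1/2)$, $f_2(1)=q$ and $f_1(1)=q\alpha/(1-\alpha)$, with $q$ small. The estimated error equals $\alpha$ at $1$ and exceeds $\alpha$ at $0$. Exactly the samples at $1$ are selected, and all are misclassified. The FSR tends to one as $m\to\infty$.

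*Using maximum likelihood.* Let $f_1(1)=\epsilon$ and $f_2(1)=0$. With probability $(1-\epsilon)^m$, all samples equal $0$ and the estimate is $(0,1)$. Every sample is then assigned to class 2 with estimated error zero. The FSR tends to one as $\epsilon\to0$. Scott and Berger (2010) discuss this kind of degeneracy.

## 4. The data-driven procedure in the $K$-class problem

### 4.1. Data-driven procedure

Let $L(u)=\prod_jf_u(X_j)$, and let $L_{-j}$ omit the $j$th factor. Let $\hat\pi$ and $\hat\pi^{-j}$ be the means of the densities on $\Delta$ proportional to $L$ and $L_{-j}$. Under a uniform prior on $\pi$, the posterior probability that $Y_j=k$ is
$$\bar S_j^k=\frac{\int_\Delta u_kf_k(X_j)L_{-j}(u)\,du}{\int_\Delta L(u)\,du}=\frac{\hat\pi^{-j}_kf_k(X_j)}{f_{\hat\pi^{-j}}(X_j)}.\tag{2}$$

**Algorithm 1: selection with unknown class proportions.**

*Input:* the score, $\pi^{cal}$, the test data and a level $\alpha$.

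1. Use $S^k_{\pi^{cal}}(X_j)/\pi_k^{cal}$ in place of $f_k(X_j)$.
2. Compute $\bar S$ by (2).
3. Return $\mathrm{Sel}(\bar S,\alpha)$.

Define
$$T=\max_{j,k}\ \frac{\pi_k}{\hat\pi_k^{-j}}\cdot\frac{f_{\hat\pi^{-j}}(X_j)}{f_\pi(X_j)}.$$
Then $S_\pi^k(X_j)\le T\bar S_j^k$ for all $j$ and $k$.

**Theorem 1.** *There is a universal constant $c$ such that, under Assumption 1, for all $m$, $f_1,\dots,f_K$ and $\pi$,*
$$\mathbb E_\pi T\le C_K:=\min\left\{\frac23(K+1)^2-1,\ \ \frac{K^2}4\Big(1+c\Big(\frac{\log K}{K}\Big)^{1/4}\Big)\right\}.$$
*Consequently, every rule satisfies $\mathbb E_\pi\{\mathrm{FSP}(\delta)/Q(\delta;\bar S)\}\le C_K$, with $0/0=0$. In particular, Algorithm 1 has $\mathrm{FSR}_\pi\le C_K\alpha$.*

Running the algorithm at level $\alpha/C_K$ therefore controls the FSR at $\alpha$.

The proof uses three deterministic lemmas. Call a linear function of $u$ a *form* if its coefficients are nonnegative and not all zero. Given forms $\ell_1,\dots,\ell_n$, write $\langle\cdot\rangle$ for expectation under the density on $\Delta$ proportional to $\prod_i\ell_i$. Write $\langle\cdot\rangle_{-i}$ when $\ell_i$ is omitted. All these densities are log-concave. Put
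$$W_i=\ell_i/\langle\ell_i\rangle_{-i},\qquad h_i=\langle(W_i-1)^2\rangle_{-i},$$
so that $\langle g\rangle=\langle gW_i\rangle_{-i}$.

**Lemma 4.1.** *For every $v\in\Delta$, $\ \sum_{i=1}^n\ell_i(v)/\langle\ell_i\rangle_{-i}\le n+K-1$.*

**Lemma 4.2.** *Let $U$ and $V$ be forms.*

*(i) Under any log-concave density on $\Delta$, the mean of $UV$ lies between $2/3$ and $2$ times the product of the means of $U$ and $V$.*

*(ii) The ratio $\rho_i=\langle U\rangle/\langle U\rangle_{-i}$ satisfies $2/3\le\rho_i\le2$ and $(\rho_i-1)^2\le h_i$. Moreover, $\sum_ih_i\le K-1$.*

These two lemmas give the explicit bound. The constant $1/4$ needs a further fact: the total influence of the observations on any one posterior mean is $o(K)$.

**Lemma 4.3.** *There is a universal $c_0$ such that, for every form $U$, the ratios $x_i=\langle U\rangle_{-i}/\langle U\rangle$ satisfy*
$$\Big|\sum_i(x_i-1)\Big|\le c_0\sqrt{K\log K},\qquad \sum_i(x_i-1)^2\le c_0\sqrt{K\log K}.$$

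### 4.2. Sharpness of the constant

Let $F_K(\alpha)$ be the supremum of the FSR of Algorithm 1 over $m$, the densities and $\pi$.

**Theorem 2.**

*(i) If $K\ge3$, $\alpha\le1/10$ and $\nu=\min(1,K^2\alpha/4)$, then $F_K(\alpha)\ge\nu e^{-\nu}$. Also, $\liminf_{\alpha\to0}F_2(\alpha)/\alpha>1.2$.*

*(ii) If the uniform prior is replaced by any fixed log-concave density on $\Delta$, then $\liminf_{\alpha\to0}F_K(\alpha)/\alpha\ge(K-1)^2/4$.*

Together, the two theorems give, for the uniform prior,
$$\frac{K^2}4\ \le\ \sup_{0<\alpha<1}\frac{F_K(\alpha)}{\alpha}\ \le\ (1+o(1))\frac{K^2}4 .$$
The uniform prior is thus asymptotically minimax among log-concave priors. These include all Dirichlet priors with parameters at least one.

*Remark.* The constant has a simple interpretation. The posterior can underestimate the true class by a factor $a$. It can also expect about $D$ distinctive samples from classes that are absent. A sample of the true class that resembles those samples then has its error understated by about $aD$. The two effects share a budget of roughly $a+D\le K$, under which their product is at most $K^2/4$.

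### 4.3. Power of the procedure

The next theorem is a converse to Theorem 1. The competing rule may know the densities and may be tuned to the true $\pi$.

**Theorem 3.** *Suppose that $\mathrm{FSR}_u(\delta)\le\alpha$ for every $u\in\Delta$. For every $\pi$ and $0<\eta<1/3$, with $\mathbb P_\pi$-probability at least $1-3\eta$,*
$$Q(\delta;\bar S)\le25K^3\eta^{-7/2}\alpha.$$
*On this event, Algorithm 1 at level $25K^3\eta^{-7/2}\alpha$ makes at least as many definitive decisions as $\delta$.*

The factor is not optimized and is informative only for small $\alpha$, but it does not depend on $m$, the densities or $\pi$. In a fixed identifiable model, no factor is needed in the limit.

**Theorem 4.** *Fix linearly independent $f_1,\dots,f_K$ and a $\pi$ with positive entries. As $m\to\infty$, $\mathbb E_\pi T\to1$, so Algorithm 1 has $\limsup\mathrm{FSR}_\pi\le\alpha$.*

*Suppose also that $1-\max_kS_\pi^k(X_1)$ has a continuous distribution and is below $\alpha$ with positive probability. Then $\mathrm{ETS}/m$ converges to its value for the oracle threshold rule with marginal FSR at most $\alpha$.*

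## 5. Numerical Illustration

The following bounds on $\sup_\alpha F_K(\alpha)/\alpha$ are evaluated from the theorems. They are not simulation results.

| $K$ | 2 | 3 | 5 | 10 |
|---|---|---|---|---|
| Lower bound | 1.2 | 2.25 | 6.25 | 25 |
| Explicit upper bound | 5 | 9.67 | 23 | 79.67 |

The inflation occurs at ordinary levels. With ten classes and a perfectly specified score, the FSR can exceed $0.19$ at level $0.01$, and $0.36$ at level $0.04$.

## 6. Discussions

Averaging the oracle probabilities over the class proportions gives an FSR bound that stays finite however extreme those proportions are. The worst-case cost is quadratic in the number of classes, and we have identified its leading constant.

The results require a calibrated score and i.i.d. test samples. They do not cover errors in the score, and they do not determine the best constant for a fixed $K$.

We also leave open whether a prior that is not log-concave can lower the exponent. It cannot remove the dependence on $K$. Label the prior means, assumed positive, so that $\mu_1\le1/K$. Take $m=1$, $f_k(k)=1$ and $f_1(k)=\alpha\mu_k/\mu_1$ for $k\ge2$, with the remaining mass of $f_1$ at $0$. For small $\alpha$ and $\pi_1=1$, the FSR is $\alpha(1-\mu_1)/\mu_1\ge(K-1)\alpha$.

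## Appendix A. Connection with prediction sets and mixture estimation

Zhao and Su relate indecisions to prediction sets through a bijection that is specific to two classes. Our bound needs no such map, because $S_\pi\le T\bar S$ holds entry by entry. Summing this inequality over the excluded labels gives the following.

**Corollary A.1.** *Choose a subset $J$ of samples and label sets $A_j$ from the unlabeled test data, with $\sum_{j\in J}\sum_{k\notin A_j}\bar S_j^k\le\alpha|J|$. Then*
$$\mathbb E_\pi\frac{\#\{j\in J:Y_j\notin A_j\}}{|J|\vee1}\le C_K\alpha.$$

Lemma 4.1 also bounds the estimation error. Let $d(v)=\mathbb E_\pi\{f_\pi(X_1)/f_v(X_1)\}-1\ge0$ be the $\chi^2$ divergence of $f_\pi$ from $f_v$.

**Corollary A.2.** *For all densities and all $\pi$,*
$$\mathbb E_\pi d(\hat\pi)\le\frac{K-1}{m+1},\qquad \mathbb E_\pi\mathrm{KL}(f_\pi\|f_{\hat\pi})\le\log\Big(1+\frac{K-1}{m+1}\Big).$$

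For disjoint supports this is the classical bound for Laplace's rule of succession. For arbitrary components, Compton et al. (2026) obtained the Kullback–Leibler rate $K/m$ with an estimator built from coverings. The earlier bound they quote, based on the universal portfolio of Cover (1991), has an extra logarithm. Corollary A.2 shows that the ordinary Bayes predictive density attains the rate with constant one.

## Appendix B. Proofs

We use the following published facts.

- **(F1)** Linear images of log-concave laws are log-concave (Prékopa, 1973). A nonnegative log-concave variable has variance at most its squared mean (Karlin et al., 1961).
- **(F2)** A log-concave density on $\mathbb R$ with mean zero and variance one is at most $Ae^{-B|y|}$, for universal $A,B>0$ (Kim and Samworth, 2016).
- **(F3)** Let $g_1,\dots,g_4\ge0$ be continuous on a compact convex set. Suppose $\int g_1\int g_2\le\int g_3\int g_4$ for every point mass and every log-affine probability density on a segment of the set. Then this holds for every log-concave probability on the set (Kannan et al., 1995; Fradelizi and Guédon, 2004).
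- **(F4)** Under a density $e^{-\Phi}$ on an open convex set, with $\nabla^2\Phi$ positive definite, the variance of a locally Lipschitz $G\in L^2$ is at most the mean of $\nabla G^\top(\nabla^2\Phi)^{-1}\nabla G$ (Brascamp and Lieb, 1976).
- **(F5)** Under a log-concave density $p$ on $\mathbb R^d$, the variance of $\log p$ is at most $d$ (Fradelizi et al., 2016).

### Proof of Lemma 4.1

We contract the simplex toward $v$, a device used for universal portfolios by Blum and Kalai (1999). Let $P=\prod_i\ell_i$. The map $u\mapsto(1-s)u+sv$ sends $\Delta$ into itself, so
$$(1-s)^{K-1}\int_\Delta P((1-s)u+sv)\,du\le\int_\Delta P(u)\,du .$$
Equality holds at $s=0$, so the derivative of the left side is nonpositive there. This gives
$$\sum_i\ell_i(v)\int_\Delta P/\ell_i\le(n+K-1)\int_\Delta P .$$
Divide by $\int_\Delta P$. ∎

### Proof of Lemma 4.2

(i) The upper bound follows from (F1) and the Cauchy–Schwarz inequality.

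For the lower bound, (F3) reduces the problem to a density proportional to $e^{\gamma s}$ on $[-1,1]$, since point masses are trivial. On this segment, $U$ and $V$ are nonnegative combinations of $1+s$ and $1-s$. By bilinearity and Jensen's inequality, it suffices to show
$$\mathbb E(1-s^2)\ge\tfrac23(1-\lambda^2),\qquad\lambda=\mathbb Es=\coth\gamma-1/\gamma .$$
The left side equals $2\lambda/\gamma$. For $\gamma\ne0$,
$$\gamma^2\sinh^2\gamma\,\Big(\frac{3\lambda}\gamma-1+\lambda^2\Big)=\gamma^2+\gamma\sinh\gamma\cosh\gamma-2\sinh^2\gamma=\sum_{r\ge3}\frac{r-2}2\,\frac{(2\gamma)^{2r}}{(2r)!}\ge0 .$$
The case $\gamma=0$ follows by continuity.

(ii) We have $\rho_i=\langle UW_i\rangle_{-i}/\langle U\rangle_{-i}$, so (i) gives $\rho_i\in[2/3,2]$. Under $\langle\cdot\rangle_{-i}$, the number $\rho_i-1$ is the covariance of $W_i$ and $U/\langle U\rangle_{-i}$. The latter has variance at most one by (F1), so $(\rho_i-1)^2\le h_i$.

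Finally, $1+h_i=\langle W_i\rangle=\ell_i(\langle u\rangle)/\langle\ell_i\rangle_{-i}$. Apply Lemma 4.1 with $v=\langle u\rangle$. ∎

### Proof of Lemma 4.3

Here $c$ denotes a universal constant that may change from line to line. Normalize $\langle U\rangle=1$, so that $\operatorname{Var}U\le1$. Variances refer to $\langle\cdot\rangle$.

For Lipschitz functions $\psi_i$, we first show that
$$\operatorname{Var}\Big(\sum_i\psi_i(\log W_i)\Big)\le\sum_i\langle\psi_i'(\log W_i)^2\rangle.\tag{3}$$
Work in the relative interior of $\Delta$, and let $M$ be the matrix with rows $\nabla\log\ell_i$. The negative log density has Hessian $M^\top M$. The function in (3) has gradient $M^\top\psi'$, where $\psi'$ is the vector of derivatives. Multiply the density by $e^{-\epsilon|u|^2/2}$ and apply (F4), noting that $M(M^\top M+\epsilon I)^{-1}M^\top\preceq I$. Letting $\epsilon\to0$ proves (3).

Indices with $h_i=0$ have $W_i\equiv1$ and contribute nothing. For the others, (F2) shows that the density of $W_i$ under $\langle\cdot\rangle_{-i}$ is at most
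$$Ah_i^{-1/2}e^{-B/(2\sqrt{h_i})}\le ch_i^2\quad\text{on }[0,1/2].\tag{4}$$
Also $h_i\le1$ by (F1).

Let $g(w)=1/w-1+\log w\ge0$. Since $g$ decreases on $(0,1]$,
$$1/W_i=1-\log W_i+g(W_i\vee K^{-1})+E_i,\qquad0\le E_i\le W_i^{-1}\mathbb I(W_i<1/K).$$
Now $x_i-1=\langle(U-1)/W_i\rangle=\xi_i+\eta_i+\zeta_i$, where the three terms are the covariances of $U$ with $-\log W_i$, $g(W_i\vee K^{-1})$ and $E_i$.

*First term.* The sum $\sum_i\log W_i$ is the log density up to a constant, so (F5) gives $|\sum_i\xi_i|\le\sqrt K$. By (3),
$$\sum_i\xi_i^2=-\operatorname{Cov}\Big(U,\sum_i\xi_i\log W_i\Big)\le\Big(\sum_i\xi_i^2\Big)^{1/2}.$$
Hence $\sum_i\xi_i^2\le1$.

*Second term.* Apply (3) to $\sum_i\operatorname{sign}(\eta_i)\,g(W_i\vee K^{-1})$, using $wg'(w)=1-1/w$. Splitting at $W_i=1/2$ and using (4) gives
$$\Big(\sum_i|\eta_i|\Big)^2\le\sum_i\Big\langle\frac{(W_i-1)^2}{W_i}\,\mathbb I(W_i>1/K)\Big\rangle_{-i}\le\sum_i(2h_i+ch_i^2\log K)\le cK\log K .$$

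*Third term.* Lemma 4.2 gives $\langle U^2\rangle_{-i}\le2x_i^2\le9/2$. By the Cauchy–Schwarz inequality and (4),
$$|\zeta_i|\le\langle(U+1)\,\mathbb I(W_i<1/K)\rangle_{-i}\le ch_i/\sqrt K .$$
Hence $\sum_i|\zeta_i|\le c\sqrt K$.

These bounds prove the first assertion. Since $|x_i-1|\le1/2$, we also have
$$(x_i-1)^2\le\tfrac12(x_i-1)^2+\tfrac12\xi_i^2+\tfrac12(|\eta_i|+|\zeta_i|).$$
Summing proves the second. ∎

### Proof of Theorem 1

The consequences follow from (1) and $Q(\delta;S_\pi)\le TQ(\delta;\bar S)$. It remains to bound $\mathbb ET$. Take $\ell_j(u)=f_u(X_j)$ and define
$$a=\max_k\frac{\pi_k}{\hat\pi_k},\qquad b_j=\max_k\frac{\pi_k}{\hat\pi_k^{-j}},\qquad r_j=\frac{f_{\hat\pi^{-j}}(X_j)}{f_\pi(X_j)},\qquad T_j=b_jr_j .$$
Then $T=\max_jT_j$. Put $\beta_j=b_j/a$ and $\rho_{jk}=\hat\pi_k/\hat\pi_k^{-j}$. Let $k_*$ and $k_j$ be the smallest indices attaining $a$ and $b_j$. Then $\rho_{jk_*}\le\beta_j\le\rho_{jk_j}$, so Lemma 4.2 gives
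$$2/3\le\beta_j\le2,\qquad\sum_j(\beta_j-1)^2\le K-1.\tag{5}$$
For every $k$, we have
$$\frac{\int u_kL_{-j}(u)f_u(X_j)\,du}{\int u_kL_{-j}(u)\,du}=\rho_{jk}\,r_j\,f_\pi(X_j).\tag{6}$$

**Step 1: a deterministic inequality.** Apply Lemma 4.1 to the $m+1$ forms $\ell_1,\dots,\ell_m,u_{k_*}$, with $v=\pi$. The last form contributes $a$. By (6), the $j$th contributes $1/(\rho_{jk_*}r_j)\ge a/T_j$. Therefore $a+\sum_ja/T_j\le m+K$, or equivalently
$$\sum_j\Big(\frac{a^2}{T_j}-a\Big)\le a(K-a).\tag{7}$$
In particular $a\le m+K$, and the same argument without $X_j$ gives $b_j\le m+K$.

**Step 2: leaving one sample out.** If $w\in\Delta$ depends only on the samples other than $X_j$, then $f_w(X_j)/f_\pi(X_j)$ has conditional mean at most one given those samples. Both $r_j$ and, by (6), $\rho_{jk_j}r_j$ are of this type. Since $b_j$ does not depend on $X_j$,
$$\mathbb ET_j\le\mathbb Eb_j,\qquad\mathbb E(\beta_jT_j)\le\mathbb Eb_j.\tag{8}$$
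In particular, $T$ is integrable.

**Step 3: the explicit bound.** Let $\tau_j=T_j/a$. Add $\sum_j(\beta_jT_j-b_j)$ to the left side of (7) and take expectations. By (8),
$$\mathbb E\Big[a\sum_j(\tau_j-1)(\beta_j-1/\tau_j)\Big]\le\mathbb E[a(K-a)].\tag{9}$$
Each summand satisfies
$$(\tau_j-1)(\beta_j-1/\tau_j)\ge-(\sqrt{\beta_j}-1)^2\ge-\tfrac13(\beta_j-1)^2,$$
because $(1+\sqrt{2/3})^2>3$. With (5), this gives $\mathbb Ea^2\le\frac43K\,\mathbb Ea$, and therefore
$$\mathbb Ea\le(\mathbb Ea^2)^{1/2}\le4K/3.\tag{10}$$

Put $T'=T\vee a$. If $T>a$, the summand of a maximizing index is at least $(T'/a-1)(2/3-a/T')$. If $T\le a$, this expression is zero. In both cases, the sum in (9) is at least this expression minus $(K-1)/3$. Thus
$$\frac23\,\mathbb ET'\le\mathbb E\Big[\frac43(K+1)a-\Big(1+\frac1{T'}\Big)a^2\Big]\le\frac49(K+1)^2\,\mathbb E\frac{T'}{T'+1},$$
where the last step maximizes the quadratic in $a$. Jensen's inequality yields $\mathbb ET'+1\le\frac23(K+1)^2$.

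**Step 4: a telescoping inequality.** Write $t_n$ and $\bar a_n$ for $\mathbb ET$ and $\mathbb Ea$ at sample size $n$. Add $\sum_j(T_j-a)$ to both sides of (7). The left side becomes $\sum_j(T_j-a)^2/T_j\ge T-2a$. Using (8) and $a(K+2-a)\le(K+2)^2/4$, we obtain
$$t_n\le\frac{(K+2)^2}4+n(\bar a_{n-1}-\bar a_n).\tag{11}$$

**Step 5: regularity in the sample size.** Take a sample of size $n\ge2$, and let $(j,k)$ attain $T$. Apply Lemma 4.3 to the forms $\ell_i$, $i\ne j$. Use it once with $U=u_k$, giving ratios $x_i$, and once with $U=\ell_j$, giving ratios $y_i$.

Let $T^{(-i)}$ be $T$ computed without $X_i$. Keeping the same pair $(j,k)$ shows that $T^{(-i)}\ge Ty_i/x_i$ for $i\ne j$. Moreover,
$$y_i/x_i\ge y_i(2-x_i)=1+(y_i-1)-(x_i-1)-(x_i-1)(y_i-1).$$
With $\kappa=1+3c_0\sqrt{K\log K}$, summation gives $\sum_iT^{(-i)}\ge(n-\kappa)T$. Taking expectations,
$$t_{n-1}\ge(1-\kappa/n)\,t_n.\tag{12}$$

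**Step 6: the sharp bound.** Let $\varepsilon=\sqrt{\kappa/K}$. We may assume $\varepsilon\le1/8$, since Step 3 covers the finitely many other $K$ after enlarging $c$.

If $m\le K/5$, then (8) gives $t_m\le m(m+K)<K^2/4$.

Otherwise, set $s=\lceil m/(\varepsilon K)\rceil$, so that $s\le2m/(\varepsilon K)\le m/4$. For $m-s<n\le m$ we have $\kappa/n\le2\kappa/m<1$. Iterating (12) gives
$$t_n\ge(1-2\kappa s/m)\,t_m\ge(1-4\varepsilon)\,t_m .$$
Divide (11) by $n$ and sum over these $n$. The differences telescope to at most $4K/3$ by (10), while $\sum1/n\ge s/m\ge1/(\varepsilon K)$. Hence
$$(1-4\varepsilon)\,t_m\le\frac{(K+2)^2}4+\frac43\varepsilon K^2 .$$
Since $\varepsilon=O((\log K/K)^{1/4})$, this is the second bound. ∎

### Proof of Theorem 2

Fix a log-concave prior and $\theta>0$. Let $\Pi_\theta$ be the prior reweighted by $e^{\theta u_1}$, and let $\mu=\mu(\theta)$ be its mean. Put $\Gamma=\theta(1-\mu_1)/\mu_1$. We claim that
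$$F_K(\alpha)\ge\nu e^{-\nu}\quad\text{if}\quad0<\nu\le\alpha\Gamma\ \text{ and }\ 3\alpha<1-\max_l\mu_l.\tag{13}$$

Take the sample space $\{0,2,\dots,K\}$ and $\pi=(1,0,\dots,0)$. For $k\ge2$ and large $m$, set
$$f_k(k)=\frac{\theta+\nu}m,\qquad f_1(k)=\frac{\nu\mu_k}{m(1-\mu_1)},$$
and put all remaining mass at $0$. The event that exactly one sample is nonzero has probability tending to $\nu e^{-\nu}$. On this event, let that sample be $X_j=k$.

The function $L_{-j}$ converges uniformly to a multiple of $e^{\theta u_1}$. The posterior odds against class $k$ for sample $j$ therefore tend to
$$\frac{\nu\mu_1}{(\theta+\nu)(1-\mu_1)}<\frac\nu\Gamma\le\alpha .$$

For a sample at $0$, the posterior class probabilities tend to the mean of $\Pi_\theta$ reweighted by the form $mf_u(k)$. Apply Lemma 4.2(i) to this form and $1-u_l$. The limiting error of such a sample is at least $\frac23(1-\max_l\mu_l)>2\alpha$.

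For large $m$, every set of two or more samples thus has average error above $\alpha$. Only sample $j$ is selected, and it is misclassified. This proves (13).

(i) For the uniform prior, $u_1$ has density proportional to $(1-t)^{K-2}e^{\theta t}$ under $\Pi_\theta$. Let $D=\theta(1-\mu_1)$. Integrating the derivative of $t(1-t)^{K-1}e^{\theta t}$ gives
$$K\mu_1=1+\theta\int u_1(1-u_1)\,d\Pi_\theta\le1+\mu_1D .$$
Thus $1/\mu_1\ge K-D$.

The function $D(\theta)$ is continuous and vanishes at zero. It tends to $K-1$ as $\theta\to\infty$, because $\theta(1-u_1)$ is a Gamma$(K-1)$ variable conditioned to be at most $\theta$. For $K\ge3$, choose $\theta$ with $D=K/2$. Then $\Gamma\ge K^2/4$ and $\mu_1\le2/3$. By symmetry, $\mu_l\le1/2$ for $l\ge2$. Hence (13) applies for $\alpha\le1/10$.

For $K=2$, take $\theta=4$. Then $1-\mu_1=1/4-1/(e^4-1)$ and $\Gamma>1.2$. Use $\nu=\alpha\Gamma$ and let $\alpha\to0$.

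(ii) Relabel the classes so that $\mu_1(0)\le1/K$. By (F1), $\mu_1'=\operatorname{Var}_{\Pi_\theta}(u_1)\le\mu_1^2$, so $1/\mu_1(\theta)\ge K-\theta$. At $\theta=(K-1)/2$, this gives $\Gamma\ge(K-1)^2/4$. Again use $\nu=\alpha\Gamma$ and let $\alpha\to0$. ∎

### Proof of Corollary A.2

Apply Lemma 4.1 with $v=\pi$ to $m+1$ i.i.d. samples. Every summand has expectation $1+\mathbb Ed(\hat\pi)$, so $(m+1)(1+\mathbb Ed(\hat\pi))\le m+K$. Jensen's inequality gives the second bound. ∎

### Proof of Theorem 3

We construct one deterministic $w\in\Delta$ that is statistically close to $\pi$ and dominates a multiple of every likely value of $\hat\pi$.

The function $d$ is convex and lower semicontinuous, with $d(\pi)=0$. Hence $\mathcal B=\{v:m\,d(v)\le K/\eta\}$ is compact and convex. Let $v^{(k)}$ maximize the $k$th coordinate on $\mathcal B$, and set
$$w=\Big(1-\frac\eta K\Big)\pi+\frac\eta{K^2}\sum_kv^{(k)} .$$
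Then $m\,d(w)\le1$, and $v\le K^2w/\eta$ coordinatewise for every $v\in\mathcal B$. Define
$$G=\frac1{R\vee1}\sum_{j:\delta_j\ne0}\sum_{k\ne\delta_j}\frac{w_kf_k(X_j)}{f_\pi(X_j)},\qquad\gamma_j=\frac{f_w(X_j)}{f_\pi(X_j)},\qquad Z=\prod_j(\gamma_j\wedge2).$$
Since $\prod_{i\ne j}\gamma_i\ge Z/2$, a change of measure gives $\alpha\ge\mathrm{FSR}_w(\delta)\ge\mathbb E_\pi(GZ)/2$.

For $\gamma>0$,
$$\frac1{\gamma\wedge2}\le\frac1\gamma+\frac18\Big(\gamma+\frac1\gamma-2\Big).$$
As $\mathbb E_\pi\gamma_j\le1$ and $\mathbb E_\pi\gamma_j^{-1}=1+d(w)$, independence yields $\mathbb E_\pi Z^{-1}\le e^{9/8}$. By the Cauchy–Schwarz inequality,
$$(\mathbb E_\pi\sqrt G)^2\le2e^{9/8}\alpha<25\alpha/4 .$$

Markov's inequality, Corollary A.2 and (10) now show that each of the events
$$G\le\frac{25\alpha}{4\eta^2},\qquad\hat\pi\in\mathcal B,\qquad a\le\frac{4K}{3\sqrt\eta}$$
has probability at least $1-\eta$. Lemma 4.2 gives $\pi/(2a)\le\hat\pi^{-j}\le\frac32\hat\pi$ coordinatewise. Hence $\bar S_j^k\le3a\hat\pi_kf_k(X_j)/f_\pi(X_j)$. On the three events,
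$$Q(\delta;\bar S)\le3aK^2G/\eta\le25K^3\eta^{-7/2}\alpha .$$
The last assertion holds because $\mathrm{Sel}$ maximizes $R$ under its constraint. ∎

### Proof of Theorem 4

Let $N$ be a small closed ball about $\pi$ in the relative interior of $\Delta$. On $N$, the functions $\log(f_u(x)/f_\pi(x))$ are bounded and Lipschitz in $u$, uniformly in $x$. Almost surely, therefore,
$$m^{-1}\log\{L_{-j}(u)/L_{-j}(\pi)\}\to-\mathrm{KL}(f_\pi\|f_u),$$
uniformly in $u\in N$ and $j\le m$. By linear independence, the limit is at most $-2\epsilon<0$ on the boundary of $N$, for some $\epsilon$.

The left side is concave in $u$ and vanishes at $\pi$. It is thus eventually at most $-\epsilon$ outside $N$, and at least $-\epsilon/2$ on a smaller ball. Since $N$ is arbitrary, $\max_j\|\hat\pi^{-j}-\pi\|\to0$ almost surely. Hence $T\to1$ and $\max_{j,k}|\bar S_j^k-S^k_\pi(X_j)|\to0$.

By (5), $T\le2a/\min_k\pi_k$. Inequality (10) gives uniform integrability, so $\mathbb ET\to1$.

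Let $q$ be the quantile function of $1-\max_kS_\pi^k(X_1)$. The function $H(y)=\int_0^y(q-\alpha)$ is convex and negative just to the right of zero. Put $y^*=\max\{y\le1:H(y)\le0\}$. Then $H<0$ on $(0,y^*)$ and $H>0$ on $(y^*,1]$.

The empirical quantile function of the estimated errors converges to $q$ in $L^1$ almost surely. Thus $R/m\to y^*$, and bounded convergence gives $\mathrm{ETS}/m\to\int_0^{y^*}(1-q)$. The oracle threshold rule selects exactly the lowest $y^*$ fraction of the error distribution, so it has the same value. ∎
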